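\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assu}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{The exact asymptotic cost of rigorous confidence bounds for MCMC\\ under a geometric drift condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simulation cost of estimating $I=\pi f$ so that
$$\Pb(|\hat I-I|\le\eps)\ge1-\alpha$$
holds for every Markov chain that satisfies a given geometric drift condition $PV\le B$ towards a small set. Here $B-\lambda V$ and $f^2/V$ are bounded. For each fixed $\alpha$ we identify a constant $c_\alpha$ which depends on the true asymptotic variance $\sigma^2$, on the mean slack $\pi(B-PV)$, on $\lambda$ and on the growth of $f$, but not on the minorization constant. We construct estimators that have the required coverage for every $\eps$ and whose expected cost, as $\eps\to0$, is at most $c_\alpha\eps^{-2}$ up to an arbitrarily small tolerance in the constant. We prove a matching local lower bound, under regularity conditions on the kernel, for all schemes based on one or many long runs from a fixed state. Consequently, in this setting a rigorous guarantee can be had at the cost $z_{\alpha/2}^2\sigma^2/\eps^2$ suggested by the central limit theorem if and only if the slack is below an explicit threshold. This is always so when $f^2=o(V)$. We also determine the corresponding constant for chains known to be reversible.
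\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60J05, 65C05; secondary 62L12.\\
\emph{Keywords:} MCMC estimation, fixed-width confidence intervals, drift condition, simulation cost, sequential estimation, reversibility.

\section{Introduction}

Much of Bayesian computation consists of evaluating integrals
\[ I=\int_{\mathcal X}f(x)\pi(dx) \]
by simulating a Markov chain with transition kernel $P$ and stationary distribution $\pi$. The function $f$ is usually unbounded and the state space is usually not compact. The user would like an estimate $\hat I$ such that
\begin{equation}\label{eq:goal}
\Pb(|\hat I-I|\le\eps)\ge1-\alpha .
\end{equation}
The central limit theorem (CLT) suggests simulating $z^2\sigma^2/\eps^2$ steps, where $\sigma^2$ is the asymptotic variance and $z=z_{\alpha/2}$ is the normal quantile. Sequential rules which estimate $\sigma^2$ along the way have this cost, but they give (\ref{eq:goal}) only in the limit $\eps\to0$ \cite{CR,GW,JHCN}.

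{\L}atuszy\'nski and Niemiro \cite{LN} showed that (\ref{eq:goal}) can be guaranteed for every $\eps$ if $P$ satisfies a drift condition with a function $V$ and $f^2/V$ is bounded. They combined a bound on the mean square error with the median trick of \cite{NP}. In their example the guaranteed cost exceeds the CLT cost by at least five orders of magnitude. The bounds were much improved in \cite{LMN}, but the computable leading term still contains the reciprocal of the minorization constant. That constant can be exponentially small in the dimension \cite{QH}.

The goal of this paper is to find how much of the gap is inherent in the problem. We require (\ref{eq:goal}) for every $\eps$ and every kernel that satisfies a given drift condition $PV\le B$ towards a small set, where $B-\lambda V$ is bounded. We then ask for the smallest expected cost, as $\eps\to0$, at the kernel that is actually simulated.

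Suppose for the moment that $f/\sqrt V$ has upper and lower limits $\pm\kappa$ as $V\to\infty$. The answer depends on $\sigma$ and on one further number,
\[
h=\frac{\kappa\sqrt{\pi(B-PV)}}{1-\sqrt\lambda},\qquad\text{or}\qquad
h=\frac{\kappa\sqrt{\pi(B-PV)}}{1-\lambda}\quad\text{if $P$ is known to be reversible.}
\]
The slack $B-PV$ leaves room for remote excursions which the simulation has not yet seen. If they occur at rate $r\eps^2$, they can move $I$ by about $\eps h\sqrt r$ and no more. Balancing this shift against the chance of seeing no excursion gives a constant $c_\alpha$, defined in (\ref{eq:c}).

We show that the cost $c_\alpha\eps^{-2}$ is attained at all kernels simultaneously, up to any prescribed tolerance in the constant (Theorem \ref{thm:upper}). Conversely, no scheme built from long runs started at a fixed state does better throughout a neighbourhood of a kernel that satisfies Assumption \ref{ass:reg} (Theorem \ref{thm:lower}). For $\sigma>0$ the constant satisfies
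\[
c_\alpha=z^2\sigma^2\iff h^2\le\frac{\alpha\,\sigma^2}{z\varphi(z)},
\qquad\text{and}\qquad c_\alpha\sim(2\sigma^2+h^2)\ln\frac1\alpha\quad(\alpha\to0),
\]
where $\varphi$ is the standard normal density. The minorization constant affects only how small $\eps$ has to be.

Concentration inequalities for geometrically ergodic chains with a variance term close to $\sigma^2$ are given in \cite{AB,DMNS}. To produce an interval they need a bound on $\sigma^2$. Data-dependent bounds appear in \cite{GP,Wi}. These works do not identify the optimal cost of (\ref{eq:goal}).

More is known for independent observations. The estimators of \cite{Ca,LV} have the optimal deviation constant as $\alpha\to0$. Guaranteed fixed-width intervals under a kurtosis bound are constructed in \cite{HJLO}. Nonasymptotic intervals of asymptotically Gaussian width are obtained under tail assumptions in \cite{AM,RM}. The observation that rare large values obstruct inference goes back to \cite{BS}, and the resulting limits on adaptation to the variance are studied in \cite{HMN}. Our upper bound uses a pilot sample and a quantitative CLT, as \cite{HJLO} does. Our lower bound combines the idea of \cite{BS} with a Bayesian argument in the spirit of \cite{SW} and the least favourable direction for Markov chains from \cite{GrW}.

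Section \ref{sec:drift} states the drift condition. In Section \ref{sec:hidden} we bound the contribution of unobserved excursions, with sharp leading constants. Section \ref{sec:conf} contains the estimator and Section \ref{sec:lower} the lower bounds. In Section \ref{sec:toy} we return to the example of \cite{LN}.

\subsection{Notation and Basic Definitions}

The state space $\mathcal X$ has a countably generated $\sigma$-field containing the singletons. We write $\mu g=\int g\,d\mu$, $Pg(x)=\int g(y)P(x,dy)$, $|g|_V=\sup|g|/V$ and $\|\mu\|_V=\sup_{|g|\le V}|\mu g|$. Throughout, $Z$ is a standard normal variable independent of everything else, $\bar\Phi(y)=\Pb(Z>y)$, $\alpha\in(0,1)$ is fixed and $2\bar\Phi(z)=\alpha$. On $\mathbb R^3$ we use the maximum norm $|\cdot|$.

Fix a starting state $X_0=x_0$. At step $i$ a \emph{procedure} chooses $S_i\in\{X_i,x_0\}$, that is, it either continues the current run or starts a new one. It then observes $X_{i+1}\sim P(S_i,\cdot)$. After a number $N$ of steps it stops and reports $\hat I$. All decisions may depend on past observations and on auxiliary randomness, but not otherwise on $P$.

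A \emph{scheme} is a family of procedures indexed by $\eps>0$, in which every run except the last has length at least $n_\eps$, for some $n_\eps\to\infty$ as $\eps\to0$. One long run and the median of averages of \cite{LN} are both schemes. A scheme is \emph{rigorous} for a class $\cQ$ of kernels if
\[ \Pb_P\big(N<\infty,\ |\hat I-I(P)|\le\eps\big)\ge1-\alpha\qquad\text{for all }P\in\cQ\text{ and all }\eps>0. \]
Here $I(P)$ is the stationary mean of $f$ under $P$. The \emph{cost} of a scheme at $P$ is
\[ \cost(P)=\limsup_{\eps\to0}\eps^2\,\E_PN . \]

\section{A Drift Condition and Preliminary Lemmas}\label{sec:drift}

We are given a set $C$, measurable functions $V,B:\mathcal X\to[1,\infty)$ and constants $\tilde\beta,\beta>0$. We suppose that for some $\lambda,\lambda_0\in(0,1)$ and $K,b<\infty$,
\[ B\le K\ \text{ on }C,\qquad B\le\lambda_0V\ \text{ off }C,\qquad |B-\lambda V|\le b. \]

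\begin{assu}\label{ass:drift}~
\begin{itemize}
\item[(A.1)] Small set. For some probability measure $\nu$, $P(x,\cdot)\ge\tilde\beta\nu$ for all $x\in C$.
\item[(A.2)] Drift. $PV\le B$.
\item[(A.3)] Strong aperiodicity. $\tilde\beta\nu(C)\ge\beta$.
\end{itemize}
\end{assu}

If $V$ is bounded on $C$, the choice $B=K\ind_C+\lambda V\ind_{C^c}$ gives the condition of \cite{Bax,LN}. The other common choice is $B=\lambda V+b$. Let $\mathcal P$ be the class of kernels satisfying Assumption \ref{ass:drift} and let $\mathcal P_{\rm rev}$ be the subclass of reversible kernels. We treat both at once by putting
\[ (\cQ,\lambda_*)=(\mathcal P,\sqrt\lambda)\qquad\text{or}\qquad(\cQ,\lambda_*)=(\mathcal P_{\rm rev},\lambda). \]
Let $W=\sqrt V$. \emph{We assume throughout that $F:=|f|_W<\infty$.}

\begin{thm}[\cite{MT}; \cite{Bax}, Theorem 1.1]\label{thm:bax}
Every $P\in\mathcal P$ has a unique stationary distribution $\pi$, and $\pi V<\infty$. There are $M<\infty$ and $\gamma<1$, computable from $\tilde\beta,\beta,\lambda_0,K$, such that $\|P^k(x,\cdot)-\pi\|_V\le M\gamma^kV(x)$ for all $x$ and $k$.
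\end{thm}

By Jensen's inequality the theorem also applies to $W$. With $\bar v=b/(1-\lambda)$ we have
\begin{equation}\label{eq:iter}
\pi V\le\bar v,\qquad P^kV\le\lambda^kV+\bar v,\qquad P^kW\le\lambda^{k/2}W+\sqrt{\bar v}.
\end{equation}
The series $\hat f=\sum_{k\ge0}(P^kf-I)$ converges in $|\cdot|_W$, uniformly over $\mathcal P$, and solves $\hat f-P\hat f=f-I$. Put $[g,g']=\pi(gg'-Pg\,Pg')$. The asymptotic variance is $\sigma^2=[\hat f,\hat f]$. Define the \emph{mean slack} and the growth constants of $f$ by
\[
\Delta=\pi(B-PV)=\pi(B-V)\in[0,b],\qquad
\kappa_\pm=\inf\{\kappa\ge0:\ \sup(\pm f-\kappa W)<\infty\}\in[0,F].
\]
The second expression for $\Delta$ involves only known functions, so the slack can be estimated from the simulation. The cost will depend on $P$ through
\begin{equation}\label{eq:theta}
\vartheta(P)=(\sigma,h_-,h_+),\qquad h_\pm=\frac{\kappa_\pm\sqrt\Delta}{1-\lambda_*}.
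\end{equation}
For $\rho\in(0,1)$ let $\mathcal N_\rho(P)=\{P'\in\cQ:(1-\rho)P\le P'\le(1+\rho)P\}$.

\begin{lemma}\label{lem:cont}
Let $P\in\cQ$ and let $g$ be bounded. As $\rho\to0$, the values of $\pi g$, $\Delta$, $\sigma^2$, $[g,g]$ and $[g,\hat f]$ at $P'$ converge to their values at $P$, uniformly over $P'\in\mathcal N_\rho(P)$.
\end{lemma}

\begin{proof}
We have $(1-\rho)^kP^k\le P'^k\le(1+\rho)^kP^k$. Hence for every $k$,
\[ \|\pi'-\pi\|_V\le2M\gamma^kV(x_0)+\big((1+\rho)^k-1\big)P^kV(x_0), \]
so $\|\pi'-\pi\|_V\to0$. Each term of the series for $\hat f'$ therefore converges in $|\cdot|_W$. The tails are uniformly small, so $|\hat f'-\hat f|_W\to0$. The claims follow from these two limits.
\end{proof}

\begin{lemma}\label{lem:ui}
Let $X_0\sim\pi$, $g\in L^2(\pi)$ and $G_n=\sum_{i=1}^n(g(X_i)-Pg(X_{i-1}))$. Then $\E G_n^2=n[g,g]\le n\,\pi g^2$, and the variables $G_n^2/n$ are uniformly integrable.
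\end{lemma}

\begin{proof}
The increments are martingale differences, which gives the identity. Split $g$ into a bounded function and a function of small $L^2(\pi)$ norm. For the first, $\E G_n^4=O(n^2)$. For the second, $\E G_n^2/n$ is small uniformly in $n$.
\end{proof}

\section{Bounds on the Unobserved Part of the Integral}\label{sec:hidden}

In this section $P\in\mathcal P$ and $X_0\sim\pi$. For a run of length $n$ and a threshold $D$ put
\begin{equation}\label{eq:run}
Y=\sum_{i=0}^{n-1}f(X_i),\qquad\Gamma=\sum_{i=0}^{n-1}W(X_i),\qquad A=\{\Gamma>D\},\qquad q=\Pb(A).
\end{equation}
We call $A$ an \emph{alarm}. A simulation without alarms misses the part $\E[Y;A]$ of $\E Y=nI$, and we need to bound this part in terms of $q$. For $L>\bar v$ let
\[ B_L=(B-V)\ind\{V\le L\},\qquad\Delta_L=\pi B_L,\qquad\lambda_L=\lambda+b/L<1 . \]
On $\{V>L\}$ we have $B\le\lambda_LV$. Therefore $B-V\le B_L$, $-L\le B_L\le b$ and $\Delta\le\Delta_L\le b$.

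\begin{thm}[Unobserved Excursions]\label{thm:hidden}~
\begin{itemize}
\item[(i)] For every $P\in\mathcal P$,
\[ \E[\Gamma;A]\le\frac{\sqrt{q(n\Delta_L+\bar v+qnL)}}{1-\sqrt\lambda}+q\big(D+n\sqrt{\bar v}\big). \]
\item[(ii)] If $P\in\mathcal P_{\rm rev}$ and $\zeta:=n(L+\bar v)/D^2<1$, then
\[ \E[\Gamma;A]\le\frac{\sqrt{qn\Delta_L/(1-\zeta)}}{1-\lambda_L}+q\Big(\frac{2D}{1-\sqrt\lambda}+n\sqrt{\bar v}\Big). \]
\end{itemize}
\end{thm}

\begin{remark}
Neither bound involves $\tilde\beta$ or $\beta$. In our application the leading term is $\sqrt{qn\Delta_L}/(1-\lambda_*)$. The worst excursions are constructed in Lemma \ref{lem:hide}. In the general case the chain jumps far away and descends deterministically. In the reversible case it jumps far away and waits there for a geometric time.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
Let $T=\min\{j:\sum_{i\le j}W(X_i)>D\}$. Then $A=\{T<n\}$, and on $A$ we have $\Gamma\le D+\sum_{i=T}^{n-1}W(X_i)$.

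(i) By the strong Markov property and (\ref{eq:iter}),
\[ \E[\Gamma;A]\le q\big(D+n\sqrt{\bar v}\big)+\frac{\E[W(X_T);A]}{1-\sqrt\lambda}. \]
Since $PV-V\le B_L$, Dynkin's formula gives
\[
\E[V(X_T);A]\le\E V(X_{T\wedge n})\le\bar v+\E\sum_{i<T\wedge n}B_L(X_i)\le\bar v+n\Delta_L+qnL .
\]
In the last step we completed the sum to $n$ terms. The added terms occur only on $A$ and each is at least $-L$. Now apply the Cauchy--Schwarz inequality to $\E[W(X_T);A]$.

(ii) Let $H=\{V>D^2\}$ and $O=\{V\le L\}$. These sets are disjoint because $\zeta<1$. Apply (\ref{eq:iter}) at the first time $i\ge T$ with $X_i\notin H$, and count the visits to $H$ separately. This gives
\begin{equation}\label{eq:rev1}
\E[\Gamma;A]\le q\Big(D+\frac D{1-\sqrt\lambda}+n\sqrt{\bar v}\Big)+n\sqrt{\pi(H)\,\pi(V\ind_H)} .
\end{equation}
First,
\begin{equation}\label{eq:rev2}
(1-\lambda_L)\pi(V\ind_H)\le\pi\big((V-B)\ind_{O^c}\big)=\Delta_L-\Delta\le\Delta_L .
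\end{equation}
Next let $u(x)$ be the probability of entering $H$ before $O$ when starting from $x$. Thus $u=1$ on $H$, $u=0$ on $O$ and $u=Pu$ elsewhere. We use the argument which derives a Poincar\'e inequality from a drift condition (cf.\ \cite{BBCG}). Integrate
\[ 2u(x)u(y)\le u(x)^2V(y)/V(x)+u(y)^2V(x)/V(y) \]
against the symmetric measure $\pi(dx)P(x,dy)$ to get $\pi(uPu)\le\pi(u^2PV/V)\le\lambda_L\pi u^2$. Hence
\[ \pi\big(\ind_H(1-Pu)\big)=\pi\big(u(u-Pu)\big)\ge(1-\lambda_L)\pi(H). \]
By (\ref{eq:iter}) and Markov's inequality, a chain started in $O$ visits $H$ within $n$ steps with probability at most $\zeta$. So a chain started at $x\in H$ avoids $H$ at times $1,\dots,n$ with probability at least $(1-\zeta)(1-Pu(x))$. Any visit to $H$ raises the alarm. Decomposing according to the last visit before time $n$, we obtain
\begin{equation}\label{eq:rev3}
q\ge n(1-\zeta)(1-\lambda_L)\pi(H).
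\end{equation}
Substitute (\ref{eq:rev2}) and (\ref{eq:rev3}) into (\ref{eq:rev1}).
\end{proof}

We also need a cruder bound on the second moment. Let $C_0=4\bar v/(1-\sqrt\lambda)^2$.

\begin{lemma}\label{lem:second}
If $D\ge2n\sqrt b/(1-\sqrt\lambda)$, then $qD^2\le\E[\Gamma^2;A]\le C_0n$. If in addition $P$ is fixed and $D^2/n\to\infty$, then $\E[\Gamma^2;A]=o(n)$.
\end{lemma}

\begin{proof}
Let $\Xi=W(X_0)+\sum_{i=1}^{n-1}(W(X_i)-PW(X_{i-1}))$. From $PW\le\sqrt\lambda W+\sqrt b$ we get $(1-\sqrt\lambda)\Gamma\le n\sqrt b+\Xi$. On $A$ it follows that $D<\Gamma\le2\Xi/(1-\sqrt\lambda)$. By Lemma \ref{lem:ui}, $\E\Xi^2\le n\bar v$, and for fixed $P$ the variables $\Xi^2/n$ are uniformly integrable.
\end{proof}

\section{Confidence Estimation}\label{sec:conf}

A \emph{design} is a random pair $(\tau,U)\in(0,\infty)\times\mathbb R$. It prescribes simulating $\tau/\eps^2$ steps and adding $\eps U$ to the average. For $\vartheta=(\sigma,h_-,h_+)\in[0,\infty)^3$ and $w>0$, define the \emph{risk} of a design at half-width $w$ by
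\[
\mathcal R_w(\vartheta)=\sup\Big\{\E\Big[e^{-r\tau};\ \Big|\frac{\sigma Z}{\sqrt\tau}+U-a\Big|>w\Big]:\ r\ge0,\ -h_-\sqrt r\le a\le h_+\sqrt r\Big\}.
\]
Here $e^{-r\tau}$ is the probability of seeing no excursion when they occur at rate $r\eps^2$, and $\eps a$ is their contribution to $I$. Put
\begin{equation}\label{eq:c}
c_\alpha(\vartheta)=\inf\{\E\tau:\ \mathcal R_1(\vartheta)\le\alpha\}.
\end{equation}
Let $t_\eps\ge1$ be a known integer such that
\begin{equation}\label{eq:burn}
\|P^{t_\eps}(x_0,\cdot)-\pi\|_{\rm tv}\le\eps^7\qquad\text{for all }P\in\cQ .
\end{equation}
Theorem \ref{thm:bax} provides $t_\eps=O(\ln(1/\eps))$.

\begin{thm}[Confidence Estimation]\label{thm:upper}
For every $\delta>0$ there is a scheme which is rigorous for $\cQ$ and satisfies
\begin{equation}\label{eq:upper}
\cost(P)\le(1+\delta)\,c_\alpha(\vartheta(P))+\delta\qquad\text{for every }P\in\cQ .
\end{equation}
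The constants $\tilde\beta$ and $\beta$, and hence $\cQ$, may depend on $\eps$, provided that $\eps t_\eps\to0$. In that case (\ref{eq:upper}) holds at every $P$ which belongs to $\cQ$ for all small $\eps$.
\end{thm}

The next proposition evaluates $c_\alpha$. It is proved in Appendix \ref{sec:app}.

\begin{prop}\label{prop:c}
The function $c_\alpha$ is continuous, nondecreasing in each variable and homogeneous of degree two. Let $h=\max(h_-,h_+)$.
\begin{itemize}
\item[(a)] $z^2\sigma^2\le c_\alpha\le(2\sigma^2+h^2)\ln(1/\alpha)$.
\item[(b)] If $\sigma>0$, then $c_\alpha=z^2\sigma^2$ if and only if $h^2\le\alpha\sigma^2/(z\varphi(z))$.
\item[(c)] Let $\sigma>0$ and $h_-=h_+=h$. Then $c_\alpha\sim(2\sigma^2+h^2)\ln(1/\alpha)$ as $\alpha\to0$. If $0<h^2\le6\sigma^2\ln(1/(2\alpha))$, then $c_\alpha$ is the unique root $\tau$ of
\begin{equation}\label{eq:root}
\max_{0\le a\le1}e^{-\tau a^2/h^2}\Big[\bar\Phi\Big(\frac{(1-a)\sqrt\tau}\sigma\Big)+\bar\Phi\Big(\frac{(1+a)\sqrt\tau}\sigma\Big)\Big]=\alpha,
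\end{equation}
and the constant design $(c_\alpha,0)$ is optimal.
\end{itemize}
\end{prop}

\begin{cor}
If $|f|^p/V$ is bounded for some $p>2$, or more generally if $\kappa_-=\kappa_+=0$, then for every $\delta>0$ there is a rigorous scheme with $\cost(P)\le(1+\delta)z^2\sigma^2+\delta$ at every $P\in\mathcal P$.
\end{cor}

\begin{remark}[Leading term]\label{rem:lead}
The constants $M$ and $\gamma$, which dominate the bounds of \cite{LN}, enter only through $t_\eps$. Suppose that $B=\lambda V+b$ and $C=\{V\le R\}$ with $R>2b/(1-\lambda)$. Then Theorem 12 of \cite{Ro} gives $t_\eps=O(\tilde\beta^{-1}\ln(1/\eps))$. So (\ref{eq:upper}) remains true for a very conservative minorization constant, as long as $\tilde\beta/(\eps\ln(1/\eps))\to\infty$. Proposition \ref{prop:beta} shows that this range is best possible up to the logarithm.
\end{remark}

Since $\vartheta$ has to be estimated, we need designs with a margin of safety. The following lemma is also proved in Appendix \ref{sec:app}.

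\begin{lemma}\label{lem:design}
For every $\delta>0$ there are $\eta\in(0,\alpha/2)$ and a measurable assignment of a design to each $\vartheta\in[0,\infty)^3$ such that
\[ \eta\le\tau\le(1+|\vartheta|^2)/\eta,\qquad\E\tau\le c_\alpha(\vartheta)+\delta(1+|\vartheta|^2), \]
and $\mathcal R_{1-\eta}(\vartheta')\le\alpha-\eta$ whenever $|\vartheta'-\vartheta|\le\eta$.
\end{lemma}

Fix $\delta$, and take $\eta$ and the designs from this lemma. Let $d\in(0,1)$ be a small constant, chosen in the proof below, and put
\[ t=t_\eps,\qquad n=\lceil\sqrt{t/\eps}\,\rceil,\qquad D=d/\eps,\qquad L=\eps^{-1/4},\qquad k=\lceil d/(n\eps^2)\rceil . \]
Then $n\to\infty$, $t/n\to0$ and $n\eps\to0$. Each run starts at $x_0$ and has a burn-in of $t$ steps. The next $n$ states are retained, and $Y$, $\Gamma$ and $A$ are computed from them as in (\ref{eq:run}).

\begin{alg}[Average of runs with an alarm]\label{alg}~
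\begin{enumerate}
\item Simulate $2k$ pilot runs. With $\tilde Y_j=Y_j\ind_{A_j^c}$, let
\[ \hat s^2=\frac1{2kn}\sum_{j=1}^k(\tilde Y_{2j}-\tilde Y_{2j-1})^2 . \]
Let $\hat\Delta$ be the average of $B_L$ over the first retained states of these runs, projected onto $[0,b]$. Form $\hat\vartheta$ by substituting $\hat s$ and $\hat\Delta$ into (\ref{eq:theta}).
\item Draw $(\tau,U)$ from the design assigned to $\hat\vartheta$ and simulate $m=\lceil\tau/(n\eps^2)\rceil$ new runs. If none of them raises the alarm, report
\[ \hat I=\frac1{mn}\sum_{j=1}^mY_j+\eps U . \]
\item Otherwise let $\bar s=\hat s+1+F\sqrt{C_0}$ and let $m'$ be the smallest odd integer exceeding $4\ln(2/\eta)$. Simulate $m'$ new groups of $\lceil8\bar s^2/(n\eps^2)\rceil$ runs each, and report the median of the group averages of $Y/n$.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Below, $O(d)$ denotes a quantity bounded by $d$ times a constant depending only on $\alpha,\eta,\lambda,b,F$. In Steps 1--3, $o(1)$ tends to zero as $\eps\to0$ for fixed $d$, uniformly over $P\in\cQ$. For small $\eps$ the conditions on $D$, $L$ and $\zeta$ in Theorem \ref{thm:hidden} and Lemma \ref{lem:second} hold, and $q=o(1)$. Put $r=q/(n\eps^2)$.

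\emph{Step 1: reduction to stationary runs.} Since $|\tilde Y|\le FD$, we have $\hat s^2=O(\eps^{-2})$. So the algorithm never takes more than $O(\eps^{-4})$ steps. By (\ref{eq:burn}), replacing the retained parts of all runs by independent stationary runs changes probabilities by $O(\eps^3)$ and $\E N$ by $O(\eps^{-1})$. We make this replacement.

\emph{Step 2: errors after an alarm.} Let $s_0^2=\operatorname{Var}(\tilde Y)/n=\E\hat s^2$. Each variable $(\tilde Y_{2j}-\tilde Y_{2j-1})^2/2$ is at most $2F^2D^2$. Hence $\operatorname{Var}\hat s^2\le2F^2D^2s_0^2/(kn)\le2F^2ds_0^2$, and so
\begin{equation}\label{eq:pilot}
\E(\hat s-s_0)^2\le2F^2d .
\end{equation}
By Lemma \ref{lem:second}, $\operatorname{Var}Y\le n(s_0+F\sqrt{C_0})^2$. This is at most $n\bar s^2$ except with probability $O(d)$. When it is, Chebyshev's inequality shows that each group average is further than $\eps$ from $I$ with probability at most $1/8$. By Hoeffding's inequality the same happens to the median with probability at most $e^{-m'/4}\le\eta/2$. Thus
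\begin{equation}\label{eq:alarm}
\Pb(\text{alarm},\ |\hat I-I|>\eps)\le\eta/2+O(d).
\end{equation}

\emph{Step 3: errors without an alarm.} We show that
\begin{equation}\label{eq:noalarm}
\Pb(\text{no alarm},\ |\hat I-I|>\eps)\le\alpha-\eta+O(d)+o(1).
\end{equation}
Given $\tau$, the probability of no alarm is $(1-q)^m\le e^{-r\tau}\le e^{-r\eta}$. This proves (\ref{eq:noalarm}) when $r>r_0:=\eta^{-1}\ln(2/\alpha)$. From now on let $r\le r_0$.

Let $\mu$ and $ns^2$ be the mean and variance of $Y$ given $A^c$. For small $\eps$ we have $|\mu|\le2Fn\sqrt{\bar v}$. The normalized bias is
\[ a:=\frac{I-\mu/n}\eps=\frac{\E[Y;A]-q\mu}{n\eps}=\frac{\E[Y;A]}{n\eps}+o(1). \]
Since $n\eps$, $1/n$, $qL$, $\zeta$ and $\lambda_L-\lambda$ are all $o(1)$, Theorem \ref{thm:hidden} gives
\[ \frac{\E[\Gamma;A]}{n\eps}\le\frac{\sqrt{r\Delta_L}}{1-\lambda_*}+O(d)+o(1). \]
Moreover $\pm f\le(\kappa_\pm+d)W+F_d$ for some finite constant $F_d$, and $F_d\,q/\eps=o(1)$. Put $h^L_\pm=\kappa_\pm\sqrt{\Delta_L}/(1-\lambda_*)$. We conclude that
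\begin{equation}\label{eq:bias}
|a-a'|\le O(d)+o(1)\qquad\text{for some }a'\in[-h_-^L\sqrt r,\ h_+^L\sqrt r].
\end{equation}

Next we compare $\hat\vartheta$ with $\vartheta'=(s,h_-^L,h_+^L)$. We have $s_0^2=(1-q)s^2+q(1-q)\mu^2/n$ and $ns^2\le F^2D^2$. Hence $|s_0^2-s^2|\le F^2d^2r_0+o(1)$. Also $\E(\hat\Delta-\Delta_L)^2\le(L+b)^2/k=o(1)$. Together with (\ref{eq:pilot}) and Markov's inequality, these bounds give
\begin{equation}\label{eq:close}
\Pb(|\hat\vartheta-\vartheta'|>\eta)\le O(d)+o(1).
\end{equation}

Now condition on the pilot runs, on $(\tau,U)$ and on the absence of an alarm. Then
\[ (\hat I-I)/\eps=\Sigma+U-a,\qquad\Sigma=\sum_{j=1}^m\frac{Y_j-\mu}{mn\eps}. \]
The summands are independent, centred and bounded in absolute value by $2Fd/\eta$. Their total variance is $s^2/(mn\eps^2)$. We use the mean central limit theorem \cite{Go}: a sum of independent centred variables $\xi_j$ with total variance $v>0$ is within $L^1$-Wasserstein distance $\sum\E|\xi_j|^3/v$ of $N(0,v)$. Here that distance is at most $2Fd/\eta$. Since $\tau\le mn\eps^2\le\tau+n\eps^2$ and $s\le FD/\sqrt n$, the standard deviation of $\Sigma$ is $s/\sqrt\tau+o(1)$. So $\Sigma$ and $Z$ can be coupled with $\E|\Sigma-sZ/\sqrt\tau|\le O(d)+o(1)$. By (\ref{eq:bias}), the conditional probability of an error is at most
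\[ \Pb\big(|sZ/\sqrt\tau+U-a'|>1-\eta\ \big|\ \tau,U\big)+O(d)+o(1). \]
Multiply by $e^{-r\tau}$ and average over the design. By Lemma \ref{lem:design} and (\ref{eq:close}), this gives (\ref{eq:noalarm}).

Choose $d\le\delta$ so that the $O(d)$ terms in (\ref{eq:alarm}) and (\ref{eq:noalarm}) sum to at most $\eta/4$. Then choose $\eps_0$ so that the $o(1)$ terms, including that of Step 1, sum to at most $\eta/4$ for $\eps\le\eps_0$. Neither choice depends on $P$. Use Algorithm \ref{alg} for $\eps\le\eps_0$ and the a priori rule of \cite{LN} for $\eps>\eps_0$. The resulting scheme is rigorous.

\emph{Step 4: the cost.} Fix $P$. Lemma \ref{lem:second} gives $r\to0$ and $\E[Y^2;A]=o(n)$. By the Poisson equation, $Y-nI$ is the martingale of Lemma \ref{lem:ui} for $g=\hat f$, plus $\hat f(X_0)-\hat f(X_n)$. So along any sequence $\eps\to0$, the variables $(\tilde Y_2-\tilde Y_1)^2/(2n)$ are uniformly integrable and their means tend to $\sigma^2$. As $k\to\infty$, it follows that $\hat s^2\to\sigma^2$ in $L^1$. Also $\Delta_L\to\Delta$. Hence $\hat\vartheta\to\vartheta:=\vartheta(P)$ in $L^2$, and Proposition \ref{prop:c} gives
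\[ \limsup\E\tau\le c_\alpha(\vartheta)+\delta(1+|\vartheta|^2). \]
The probability of an alarm is at most $q\,\E m\to0$, and $\bar s^2$ is uniformly integrable. Therefore the third stage contributes $o(\eps^{-2})$ to $\E N$. Since $t/n\to0$,
\[ \cost(P)\le2d+c_\alpha(\vartheta)+\delta(1+|\vartheta|^2). \]
Finally $|\vartheta|^2\le c_\alpha(\vartheta)/z^2+F^2b/(1-\sqrt\lambda)^2$. Starting from a smaller $\delta$ yields (\ref{eq:upper}).
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In Theorem \ref{thm:lower} the class $\cQ$ does not depend on $\eps$. We need room to perturb $P$ inside $\cQ$, and remote states at which to place excursions.

\begin{assu}\label{ass:reg}~
\begin{itemize}
\item[(B.1)] $\sigma>0$, and for some $\delta_0>0$ we have $PV\le(1-\delta_0)B$ and $P(x,\cdot)\ge(1+\delta_0)\tilde\beta\nu$ on $C$, where $\nu$ satisfies (A.3).
\item[(B.2)] For each sign with $\kappa_\pm>0$ there are states $y_v^\pm$, $v\ge1$, such that $V(y_v^\pm)/v\to1$ and $f(y_v^\pm)/\sqrt v\to\pm\kappa_\pm$ as $v\to\infty$, and $P(x,\{y_v^\pm\})=0$ for all $x\ne y_v^\pm$.
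\end{itemize}
\end{assu}

The inequalities in (B.1) hold for any $P\in\cQ$ after an arbitrarily small relaxation of $B$, $\tilde\beta$ and $\beta$. Condition (B.2) holds, for example, on $\mathbb R^p$ with $V=1+\|x\|^2$ and linear $f$, for a Metropolis--Hastings kernel with a proposal density.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $P\in\cQ$ satisfy Assumption \ref{ass:reg}. For every scheme which is rigorous for $\cQ$ and every $\rho\in(0,1)$,
\[ \sup_{P'\in\mathcal N_\rho(P)}\cost(P')\ge c_\alpha(\vartheta(P)). \]
\end{thm}

Combining this with Theorem \ref{thm:upper}, Lemma \ref{lem:cont} and the continuity of $c_\alpha$, we obtain the main conclusion.

\begin{cor}[Exact Cost]
If $P\in\cQ$ satisfies Assumption \ref{ass:reg}, then
\[ \inf_{\text{\rm rigorous schemes}}\ \lim_{\rho\to0}\ \sup_{P'\in\mathcal N_\rho(P)}\cost(P')=c_\alpha(\vartheta(P)). \]
\end{cor}

\begin{remark}
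As usual in asymptotic efficiency, the supremum over a shrinking neighbourhood excludes procedures tuned to one guessed kernel.
\end{remark}

For a bounded function $g$ and $\theta\in\mathbb R$ define
\[ P_\theta(x,dy)=P(x,dy)\,e^{\theta g(y)}\big/Pe^{\theta g}(x). \]
Then $(P_\theta)_{\theta'}=P_{\theta+\theta'}$. If $P$ is reversible, so is $P_\theta$, with stationary distribution proportional to $e^{\theta g}Pe^{\theta g}\,d\pi$. If $P$ satisfies Assumption \ref{ass:reg}, then for small $|\theta|$ the kernel $P_\theta$ lies in $\mathcal N_\rho(P)$ and satisfies Assumption \ref{ass:reg} too. By the Poisson equation and the convergence $\|\pi_\theta-\pi\|_V\to0$ from the proof of Lemma \ref{lem:cont},
\begin{equation}\label{eq:deriv}
I(P_\theta)-I(P)=\pi_\theta(P_\theta-P)\hat f=\theta\,[g,\hat f]+o(\theta).
\end{equation}

\begin{lemma}\label{lem:hide}
Let $P\in\cQ$ satisfy Assumption \ref{ass:reg} and let $\chi\in(0,1)$. There are numbers $h'_\pm\ge\chi h_\pm$ and a bounded function $\ell\ge0$ with $\pi\ell=1$ such that the following holds. For all $u\in\mathbb R$, $r\ge0$, $a=\pm h'_\pm\sqrt r$ and all small $\eps$, there is $P'\in\cQ$ with
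\[ I(P')=I(P_{u\eps})+\eps a+o(\eps),\qquad P'(x,\cdot)\ge\big(1-r\eps^2\ell(x)\big)P_{u\eps}(x,\cdot). \]
The inequality holds for all $x$ outside a finite set which the chain $P$ started at $x_0$ almost surely never visits.
\end{lemma}

\begin{proof}
Take $\chi_1\in(0,1)$, $L<\infty$, $\lambda_1\in(0,\lambda)$ and an integer $k$. Put $\ell_0=\chi_1(B-PV)\ind\{V\le L\}$ and
\[ \varsigma=\sum_{j<k}\lambda_1^{j/2}\quad\text{if }\cQ=\mathcal P,\qquad\varsigma=\frac1{1-\lambda_1}\quad\text{if }\cQ=\mathcal P_{\rm rev}. \]
Choose these parameters so that $\varsigma\sqrt{\pi\ell_0}\ge\chi\sqrt\Delta/(1-\lambda_*)$. Note that $\Delta>0$ by (B.1). Let $\ell=\ell_0/\pi\ell_0$ and $h'_\pm=\kappa_\pm\varsigma\sqrt{\pi\ell_0}$. If $a=0$, take $P'=P_{u\eps}$. By symmetry it remains to treat $a>0$.

Write $\theta=u\eps$ and put
\[ v=\frac{\pi\ell_0}{r\eps^2},\qquad q(x)=\frac{\ell_0(x)}v=r\eps^2\ell(x),\qquad p=\pi_\theta\Big(\frac q{1-q}\Big),\qquad\mu(dx)=\frac{q(x)\,\pi_\theta(dx)}{p\,(1-q(x))}. \]
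The probability measure $\mu$ is carried by $\{V\le L\}$, and $p\sim r\eps^2$. We select finitely many \emph{special} states and define $P'$ on them as follows.
\begin{itemize}
\item If $\cQ=\mathcal P$, they are $y_j=y^+_{v\lambda_1^j}$, $0\le j<k$. The chain moves from $y_j$ to $y_{j+1}$, and from $y_{k-1}$ to a point drawn from $\mu$. Put $\omega=\sum_j\delta_{y_j}$.
\item If $\cQ=\mathcal P_{\rm rev}$, the only special state is $y_0=y_v^+$, and $P'(y_0,\cdot)=\lambda_1\delta_{y_0}+(1-\lambda_1)\mu$. Put $\omega=\delta_{y_0}/(1-\lambda_1)$.
\end{itemize}
At all other states let $P'(x,\cdot)=(1-q(x))P_\theta(x,\cdot)+q(x)\delta_{y_0}$.

The function $V$ is bounded on $C$, because $\lambda V-b\le B\le K$ there. So for small $\eps$ the special states are distinct and lie outside $C\cup\{V\le L\}\cup\{x_0\}$. By (B.2) they are never visited from $x_0$ under $P$ or $P_\theta$. In particular they are $\pi_\theta$-null.

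We check that $P'\in\mathcal P$ for small $\eps$. Conditions (A.1) and (A.3) follow from (B.1). On $\{V\le L\}$,
\[ P'V\le PV+\chi_1(B-PV)+o(1)\le B, \]
since $B-PV\ge\delta_0$. At a special state, $P'V\le(\lambda_1+o(1))V\le\lambda V-b\le B$. At the remaining states $P'=P_\theta$.

Let $\pi^\circ(dx)=\pi_\theta(dx)/(1-q(x))$, so that $\pi^\circ=\pi_\theta+p\mu$. We have
\[ \pi^\circ P'=\pi_\theta+p\delta_{y_0},\qquad\omega P'=\omega-\delta_{y_0}+\mu . \]
Thus $\pi^\circ+p\omega$ is invariant for $P'$. In the reversible case it satisfies detailed balance. Indeed, the flow between ordinary states is $\pi_\theta(dx)P_\theta(x,dy)$, and the flows to and from $y_0$ both equal $p\mu$. Its total mass is $1+O(\eps^2)$, and so
\[ I(P')=I(P_\theta)+p\,\omega f+O(\eps^2),\qquad p\,\omega f\sim r\eps^2\kappa_+\varsigma\sqrt v=\eps h'_+\sqrt r.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:limit}
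Let $P\in\cQ$ satisfy Assumption \ref{ass:reg}, and let $g$ be bounded with $\dot I:=[g,\hat f]>0$. Put $J=[g,g]$ and $s=\dot I/\sqrt J$. Suppose that along some sequence $\eps\to0$ a rigorous scheme satisfies
\[ \limsup\eps^2\E_{P_{u\eps}}N\le c'<\infty\qquad\text{for $u=0$ and for almost every }u\in\mathbb R. \]
Then $c'\ge c_\alpha(s,h_-,h_+)$.
\end{lemma}

\begin{proof}
We extract a design from the scheme. Work under $P$ and put
\[ \tau_\eps=\eps^2N,\qquad G_\eps=\eps\sum_{i<N}\big(g(X_{i+1})-Pg(S_i)\big),\qquad e_\eps=(\hat I-I(P))/\eps . \]
Both $\E\tau_\eps$ and $\E G_\eps^2$ are eventually bounded. Pass to a subsequence along which $(\tau_\eps,G_\eps,e_\eps)$ converges in law to a limit $(\tau,G,e)$ in $[0,\infty)\times\mathbb R\times[-\infty,\infty]$.

\emph{A law of large numbers.} For every bounded $\phi$,
\begin{equation}\label{eq:lln}
\eps^2\sum_{i<N}\big(\phi(S_i)-\pi\phi\big)\to0\quad\text{in probability.}
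\end{equation}
It suffices to prove this on $\{\tau_\eps\le T\}$ for fixed $T$. Since $V(S_i)\le V(X_i)+V(x_0)$, the drift condition bounds $\E V(X_i)$ uniformly in $i$ and $\eps$. (After time $N$ we let the last run continue.) Let $\hat\phi$ solve the Poisson equation for $\phi$, with $|\hat\phi|_W<\infty$. The $i$-th summand in (\ref{eq:lln}) equals
\[ \big(\hat\phi(X_{i+1})-P\hat\phi(S_i)\big)+\big(\hat\phi(S_i)-\hat\phi(X_{i+1})\big). \]
By Doob's inequality the first terms sum to $O(1/\eps)$ in probability. The second terms telescope within each run, and there are at most $R=1+T/(\eps^2n_\eps)=o(\eps^{-2})$ runs. Their sum is therefore bounded by a constant times $R+(R\sum_{i\le T/\eps^2}V(X_i))^{1/2}$, which is $o(\eps^{-2})$ in probability. This proves (\ref{eq:lln}).

\emph{Likelihood ratios.} Let $\Lambda_\eps(u)$ be the likelihood ratio of $P_{u\eps}$ to $P$ for the first $N$ steps. Taylor expansion and (\ref{eq:lln}), with $\phi=Pg^2-(Pg)^2$ and with $\phi=\ell$, give in probability
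\[ \ln\Lambda_\eps(u)=uG_\eps-\tfrac12u^2J\tau_\eps+o(1),\qquad\sum_{i<N}\ln\big(1-r\eps^2\ell(S_i)\big)=-r\tau_\eps+o(1). \]
Put $\Lambda(u)=\exp(uG-u^2J\tau/2)$. For almost every $u$,
\begin{equation}\label{eq:mass}
\E\Lambda(u)=1,\qquad\E[\Lambda(u)\tau]\le c'.
\end{equation}
The inequalities $\E\Lambda(u)\le1$ and $\E[\Lambda(u)\tau]\le c'$ follow from Fatou's lemma. For the converse of the first, note that each one-step likelihood ratio is $1+O(\eps)$ and has conditional mean one. So $\Lambda_\eps(u)\ind\{\tau_\eps\le T\}$ is bounded in $L^2$, and hence
\[ \E\Lambda(u)\ge\liminf\Pb_{P_{u\eps}}(\tau_\eps\le T)\ge1-c'/T\qquad\text{for every }T. \]

The scheme is rigorous at the kernel $P'$ of Lemma \ref{lem:hide}. Therefore
\[ \E\Big[\Lambda_\eps(u)\prod_{i<N}\big(1-r\eps^2\ell(S_i)\big);\ |\hat I-I(P')|>\eps\Big]\le\alpha . \]
By (\ref{eq:deriv}) and Fatou's lemma, for all $u$, all $r\ge0$ and $a=\pm h'_\pm\sqrt r$,
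\begin{equation}\label{eq:limrisk}
\E\big[\Lambda(u)e^{-r\tau};\ |e-u\dot I-a|>1\big]\le\alpha .
\end{equation}
This extends to all $a\in[-h'_-\sqrt r,h'_+\sqrt r]$, since every such $a$ is an endpoint for some $r'\le r$.

\emph{The design.} Fix $\eta>0$. Let $u$ be independent of $(\tau,G,e)$ with law $N(0,1/(J\eta))$, and weight the joint law by $\Lambda(u)$. By (\ref{eq:mass}) this gives a probability measure. Put $\tau'=\tau+\eta$. Under the new measure $\E\tau'\le c'+\eta$, and given $(\tau,G,e)$ the variable $u$ is normal with mean $G/(J\tau')$ and variance $1/(J\tau')$. Hence
\[ e-u\dot I=\frac{sZ}{\sqrt{\tau'}}+U,\qquad U=e-\frac{\dot IG}{J\tau'}, \]
with $Z$ standard normal and independent of $(\tau',U)$. Where $U$ is infinite we replace it by zero, which cannot increase the risk. By (\ref{eq:limrisk}) the design $(\tau',U)$ has $\mathcal R_1(s,h'_-,h'_+)\le\alpha$. Thus $c'+\eta\ge c_\alpha(s,h'_-,h'_+)\ge\chi^2c_\alpha(s,h_-,h_+)$. Let $\eta\to0$ and $\chi\to1$.
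\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $\cost(P')<c'$ for all $P'\in\mathcal N_\rho(P)$, and fix $\chi\in(0,1)$. Let $g$ be a truncation of $\hat f$ at a level so high that $[g,\hat f]/\sqrt{[g,g]}>\chi\sigma$. By Lemma \ref{lem:cont} there is $\theta_0>0$ such that for $|\theta|<\theta_0$ the kernel $P_\theta$ lies in $\mathcal N_\rho(P)$, satisfies Assumption \ref{ass:reg}, and has $(s,h_-,h_+)\ge\chi\vartheta(P)$ coordinatewise.

We now use an argument of Bahadur \cite{Ba}. Let $E_\eps$ be the set of $\theta\in(-\theta_0,\theta_0)$ with $\eps^2\E_{P_\theta}N>c'$. Its indicator tends to zero pointwise. Hence
\[ \iint\ind_{E_\eps}(\theta+u\eps)\varphi(u)\,du\,d\theta=\operatorname{Leb}(E_\eps)\to0 . \]
Along a subsequence the integrand tends to zero for almost all $(\theta,u)$. So for some $\theta\in(-\theta_0,\theta_0)$ the hypothesis of Lemma \ref{lem:limit} holds at $P_\theta$. It follows that $c'\ge\chi^2c_\alpha(\vartheta(P))$. Let $\chi\to1$.
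\end{proof}

Finally we show that the minorization constant does affect the leading order when $\tilde\beta=o(\eps)$.

\begin{prop}\label{prop:beta}
Let $\alpha<1/2$. Let $P$ satisfy $PV\le(1-\delta_0)B$ and $P(x,\cdot)\ge\tilde\beta_0\nu$ on $C$, where $\delta_0$, $\tilde\beta_0$ and $\nu(C)$ are positive. Suppose that some $y\in C\setminus\{x_0\}$ has $V(y)<B(y)$, $f(y)\ne I$ and $P(x,\{y\})=0$ for all $x\ne y$. Then there is $c_1>0$ such that, for all sufficiently small $\eps$ and $\tilde\beta$, every procedure which guarantees (\ref{eq:goal}) on $\mathcal P$ with constants $\tilde\beta$ and $\beta\le\tilde\beta\nu(C)$ has
\[ \E_PN\ge c_1/(\tilde\beta\eps). \]
If $P$ is reversible, the same holds with $\mathcal P_{\rm rev}$ in place of $\mathcal P$.
\end{prop}

\begin{proof}
The state $y$ is never visited from $x_0$, so $\pi(\{y\})=0$. Put $p=\tilde\beta/(\tilde\beta_0\pi(C))$, $w=3\eps/|f(y)-I|$ and $q=pw/(1-w)$. Define
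\[ P'(x,\cdot)=(1-q)P(x,\cdot)+q\delta_y\quad(x\ne y),\qquad P'(y,\cdot)=(1-p)\delta_y+p\pi . \]
Since $\pi\ge\tilde\beta_0\pi(C)\nu$, this kernel belongs to $\mathcal P$ when $\eps$ and $\tilde\beta$ are small. Its stationary distribution is $(1-w)\pi+w\delta_y$, and it is reversible if $P$ is. As $|I(P')-I|=3\eps$,
\[ \alpha\ge\Pb_{P'}(|\hat I-I|\le\eps)\ge\E_P\big[(1-q)^N;\ |\hat I-I|\le\eps\big]\ge1-\alpha-q\,\E_PN . \]
Hence $\E_PN\ge(1-2\alpha)/q$.
\end{proof}

\section{A Toy Example -- Contracting Normals}\label{sec:toy}

Consider the example of \cite{Bax,LN}, with $P(x,\cdot)=N(x/2,3/4)$, $\pi=N(0,1)$, $f(x)=x$ and $V(x)=1+x^2$. Here $\sigma^2=3$ and $\kappa_\pm=1$. In \cite{LN} the small set is $C=[-1.6226,1.6226]$ and $B=K\ind_C+\lambda V\ind_{C^c}$, with $\lambda\approx0.6629$ and $K\approx2.408$. Then $\Delta=\pi B-2\approx0.525$. This gives $h^2\approx15.2$ for $\mathcal P$ and $h^2\approx4.62$ for $\mathcal P_{\rm rev}$. Formula (\ref{eq:root}) applies at all three confidence levels used in \cite{LN}. Assumption \ref{ass:reg} holds after an arbitrarily small relaxation of the drift parameters.

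\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\alpha$ & bound of \cite{LN} & $c_\alpha$ for $\mathcal P$ & $c_\alpha$ for $\mathcal P_{\rm rev}$ & CLT value $z^2\sigma^2$\\\hline
$0.1$ & $1.0\cdot10^6$ & $25$ & $10.6$ & $8.1$\\
$10^{-3}$ & $1.3\cdot10^7$ & $112$ & $53$ & $32.5$\\
$10^{-5}$ & $2.3\cdot10^7$ & $205$ & $99$ & $58.5$\\\hline
\end{tabular}

\smallskip
\parbox{13cm}{\small Table 1. Total cost multiplied by $\eps^2$, rounded. The second column is the best bound in Table 1 of \cite{LN}, at $\eps=0.1$; smaller a priori bounds follow from \cite{LMN}. The other columns refer to the limit $\eps\to0$.}
\end{center}

With this drift condition the unavoidable price of rigour is a factor of about $3.1$ to $3.5$ over the CLT cost. It is about $1.3$ to $1.7$ if reversibility is used. The price comes entirely from rounding $PV$ up to $B$. If we keep the exact expression $B=PV=V/4+3/2$, then $\Delta=0$, and Theorem \ref{thm:upper} gives the last column up to the tolerance $\delta$.

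\section{Concluding Remarks}

To leading order, the cost of a rigorous MCMC guarantee is governed by the true asymptotic variance and by the slack in the drift inequality. This suggests where analytical effort should go. One should establish the drift condition for a function that grows faster than $f^2$, or else keep the inequality as tight as possible. Better convergence rate bounds are useful because they shorten the burn-in and so extend the range of $\eps$ in which the leading term dominates.

The results have limitations. The coverage statement is nonasymptotic, but the cost statement is asymptotic. We have not evaluated the threshold $\eps_0$ in the proof of Theorem \ref{thm:upper}, and it may be very small. The lower bound concerns schemes that know $P$ only through its class and through long simulated runs. It does not cover methods that use the analytic form of $P$, nor splitting methods, which can reduce the asymptotic variance itself \cite{WAS}.

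\appendix
\section{Formulas for $c_\alpha$}\label{sec:app}

Call a design \emph{admissible} for $\vartheta$ if $\mathcal R_1(\vartheta)\le\alpha$.

\subsection{Proof of Proposition \ref{prop:c}}

The design $(\tau,U)$ has the same risk at $\vartheta$ as $(k^2\tau,U)$ has at $k\vartheta$, for any half-width. This gives homogeneity. Monotonicity in $h_\pm$ is clear. If $(\tau,U)$ is admissible for $\sigma'\ge\sigma$ and $Z'$ is an independent standard normal variable, then $(\tau,\,U+Z'\sqrt{(\sigma'^2-\sigma^2)/\tau})$ is admissible for $\sigma$. This gives monotonicity in $\sigma$.

If $\vartheta_j\to\vartheta$ and $\chi\in(0,1)$, then eventually $\vartheta_j\ge\chi\vartheta$ coordinatewise. So $c_\alpha$ is lower semicontinuous. Upper semicontinuity is obtained in the next subsection.

\emph{Upper bound in (a).} Take a constant $\tau$ and $U=0$. In the definition of the risk we have $r\ge a^2/h^2$. The expectation there is thus at most
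\[ \exp\Big(-\tau\Big[\frac{a^2}{h^2}+\frac{(1-|a|)_+^2}{2\sigma^2}\Big]\Big)\le\exp\Big(-\frac\tau{2\sigma^2+h^2}\Big), \]
with the obvious interpretation if $h$ or $\sigma$ vanishes.

\emph{Lower bound in (a), and (c).} Let $\sigma>0$, and let $R(\tau,a)$ be the expression maximized in (\ref{eq:root}). For $0\le a\le1$ and any random variable $\xi$,
\[ \Pb(|\xi-a|>1)+\Pb(|\xi+a|>1)=\Pb(|\xi|>1-a)+\Pb(|\xi|>1+a). \]
For normal $\xi$ with given variance, the right side is smallest when the mean is zero. If $h_-=h_+=h>0$, we average the constraints at $a$ and $-a$ with $r=a^2/h^2$. This shows that every admissible design has $\E R(\tau,a)\le\alpha$. The function $R(\cdot,a)$ is strictly decreasing. It is also convex, being a product of positive, nonincreasing, convex functions. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
R(\E\tau,a)\le\alpha\qquad(0\le a\le1).
\end{equation}
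For $a=0$ the argument works for any $h_\pm$, with $R(\tau,0)=2\bar\Phi(\sqrt\tau/\sigma)$, and gives $\E\tau\ge z^2\sigma^2$. For $a=h^2/(2\sigma^2+h^2)$ we have $\ln R(\tau,a)\sim-\tau/(2\sigma^2+h^2)$ as $\tau\to\infty$. Together with (a), this proves the asymptotic formula in (c).

The left side of (\ref{eq:root}) decreases continuously and strictly from $1$ to $0$. So there is a unique root $\tau_*$, and $c_\alpha\ge\tau_*$ by (\ref{eq:jensen}). From $\alpha\ge R(\tau_*,1)\ge\frac12e^{-\tau_*/h^2}$ and the assumption on $h$ we get $\tau_*\ge h^4/(6\sigma^2)$. For $a\ge1$ the bracket in (\ref{eq:root}) is at least $1/2$, and so
\[ \partial_a\ln R(\tau_*,a)\le-2\tau_*/h^2+2\varphi(0)\sqrt{\tau_*}/\sigma\le0, \]
because $\varphi(0)<1/\sqrt6$. Hence $R(\tau_*,a)\le\alpha$ for all $a\ge0$, which means that $(\tau_*,0)$ is admissible.

\emph{Proof of (b).} Let $\tau_0=z^2\sigma^2$, $\Psi(y)=\Pb(|Z+y|>z)$ and $m_{2j}=\E[Z^{2j}\mid|Z|>z]$. Integration by parts gives $m_2=1+2z\varphi(z)/\alpha$ and
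\[ m_{2j}=(2j-1)m_{2j-2}+z^{2j-2}(m_2-1)\le(2j-1)\,m_2\,m_{2j-2}. \]
So $m_{2j}\le(2j-1)!!\,m_2^j$, and therefore
\[ \Psi(y)=\alpha e^{-y^2/2}\,\E[\cosh yZ\mid|Z|>z]\le\alpha\exp\big(y^2z\varphi(z)/\alpha\big). \]
The two sides agree to second order at $y=0$. The design $(\tau_0,0)$ is admissible if $h=0$. If $h>0$, it is admissible if and only if $e^{-y^2\sigma^2/h^2}\Psi(y)\le\alpha$ for all $y\ge0$. By the last display this is equivalent to $h^2\le\alpha\sigma^2/(z\varphi(z))$.

It remains to show that $c_\alpha=\tau_0$ implies that $(\tau_0,0)$ is admissible. Let $\psi(\tau,u)=\Pb(|\sigma Z/\sqrt\tau+u|>1)$. This function is strictly increasing in $|u|$, and $\psi(\cdot,0)$ is strictly convex. Hence
\[ \psi(\tau,u)-\alpha-(\tau-\tau_0)\,\partial_\tau\psi(\tau_0,0) \]
is nonnegative, and it is bounded away from zero outside any neighbourhood of $(\tau_0,0)$. Along admissible designs with $\E\tau\to\tau_0$ its expectation tends to zero. So these designs converge in probability to $(\tau_0,0)$. Each constraint passes to the limit by bounded convergence. \qed

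\subsection{Proof of Lemma \ref{lem:design}}

Fix $\vartheta$ and an admissible design with $\E\tau<c_\alpha(\vartheta)+\delta/2$. We modify it three times, keeping this strict inequality.
\begin{enumerate}
\item Replace it by $(k^2\tau,U/k)$ with $k>1$ close to one. The substitution $(r,a)\mapsto(k^2r,ka)$ shows that now $\mathcal R_{1/k}(\vartheta)\le\alpha$.
\item With a small probability, use instead a constant design with $\mathcal R_{1/k}(\vartheta)\le\alpha/2$. Such a design exists by the proof of (a) and the scaling in item 1. Now $\mathcal R_{1/k}(\vartheta)<\alpha$.
\item On $\{\tau\notin[1/T,T]\}$ replace the pair by $(1,0)$. The risk and $\E\tau$ increase by at most the probability of this event. For large $T$ both strict inequalities survive.
\end{enumerate}

Let $|\vartheta'-\vartheta|\le\eta$. In the risk at $\vartheta'$, the values $r>r_1:=T\ln(2/\alpha)$ give at most $\alpha/2$. For $r\le r_1$, every $a$ allowed by $\vartheta'$ is within $\eta\sqrt{r_1}$ of one allowed by $\vartheta$. Also $|(\sigma'-\sigma)Z/\sqrt\tau|\le\sqrt\eta$ except with probability $\eta T$. Hence, for some small $\eta=\eta_\vartheta<\min(\alpha/2,1/T)$,
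\[ \mathcal R_{1-\eta}(\vartheta')\le\alpha-\eta\qquad\text{whenever }|\vartheta'-\vartheta|\le\eta . \]
As $\delta$ is arbitrary, this shows that $c_\alpha$ is upper semicontinuous. By lower semicontinuity we may decrease $\eta_\vartheta$ so that also $c_\alpha(\vartheta')\ge c_\alpha(\vartheta)-\delta/2$ on this ball.

Cover $[0,1]^3$ by finitely many open balls with centres $\vartheta_j$ and radii $\eta_{\vartheta_j}/2$, and let $\eta$ be the smallest radius. Assign to each point of the cube the design of the first ball that contains it. If $|\vartheta|=k>1$, take the design $(\tau,U)$ assigned to $\vartheta/k$ and use $(k^2\tau,U)$. By the scaling identity for the risk, this assignment has all the required properties. \qed

\end{document}
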